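# Local equivalences of distances between clusterings—an averaging argument

Claude

*Autonomous unpublished manuscript*

**Abstract** Meilă (2012) showed that the Misclassification Error, $\chi^2$ and Hamming distances between two clusterings control one another near 0. Her proofs study the extreme points and tangents of a polytope of contingency tables. We replace this geometry by the fact that an average lies between its smallest and largest terms. The main theorem, which bounds the Misclassification Error by the $\chi^2$ distance, then has a proof of a few lines, with the same constant and a weaker hypothesis. The companion bounds have similarly short proofs. Some of the published statements need corrections, for which we give counterexamples. The argument also yields a global form of the main theorem, with the sharp constant $3/2$.

**Keywords** Clustering · Comparing partitions · $\chi^2$ distance · Misclassification error · Rand index

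## 1 Introduction and motivation

### 1.1 Why another proof?

The Misclassification Error $d_{ME}$ is the fraction of points that must be relabeled to turn one clustering into another. It is easy to interpret, but it is defined by optimizing over matchings. The $\chi^2$ distance has a closed form and is the one that arises in spectral arguments (Bach and Jordan 2006). The main theorem of Meilă (2012), her Theorem 9, converts a small $\chi^2$ distance into a small $d_{ME}$. This conversion is used, for example, to show that two good $K$-means clusterings must be close (Meilă 2006).

The original proof finds the vertices of the polytope of tables with a given marginal, cuts off a neighborhood of each optimal vertex, and bounds the convex function $\chi^2$ on what remains. This takes six lemmas. The proof below writes down a good matching directly and uses no lemma.

### 1.2 Earlier work

We know of no other proof of Meilă's theorem with its constant, but our ingredients have precedents.

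Bounding an average of conditional probabilities by the largest one is the step that compares the nearest neighbor risk with the Bayes risk (Cover and Hart 1967). Sending each cluster to its best counterpart, and then asking whether this map is a permutation, is common in the analysis of clustering algorithms; see Macgregor and Sun (2022). Even et al. (2024, Lemma 9) use majority overlaps to bound the Misclassification Error by an $\ell_1$ discrepancy between normalized cluster matrices.

For the Hamming distance, the closest work is Pasteris et al. (2017, Theorem 1). Using symmetric differences of neighborhoods and a triangle inequality, they obtain a result that implies $d_{ME}\le 12\,d_H/p_{min}$. Identities (2.1) and (2.2) below are known; see Chacón (2019) and Liu et al. (2026), respectively.

The point specific to our main proof is the choice of counterpart. Each cluster of $Y$ selects the cluster of $X$ *of which it contains the largest fraction*. With this choice, a single inequality shows both that the selection is a matching and that its error is small.

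### 1.3 Summary of the results

We write M9 for Theorem 9 of Meilă (2012), and similarly for her other theorems. The notation is defined in Sect. 2.

| Result | Relation | Conditions | Counterpart |
|---|---|---|---|
| **Theorem 2** | $d_{ME}\le p_{max}\,d^2_{\chi^2}$ | $K=K'$, $d^2_{\chi^2}<1$ | **M9** |
| Theorem 5 | $d^2_{\chi^2}\le 2d_{ME}/p_{min}$ | $K=K'$ | M19 |
| Theorem 6 | $d_H\le 2(p_{max}+p'_{max})\,d_{ME}$ | none | M26 |
| Theorem 8 | $d_{ME}\le d_H/(2p_{min})$ | $K'\le K$, $d_H\le 2p_{min}^2$ | M27 |
| Theorem 9 | $d_H$ and $d^2_{\chi^2}$ bound each other | $K=K'$, small distances | M28 |
| Theorem 10 | $d_{ME}\le \frac32 p_{max}\,d^2_{\chi^2}$ | $K=K'$ | anticipated in her Sect. 8 |

Three published statements need correction. M9 fails at one boundary value (Example 4). M26 fails if $p_{max}$ refers to only one of the clusterings (Example 7). M27 fails for $K'>K$ (Sect. 6). None of this affects the local equivalence itself.

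## 2 Definitions and representation

Let $X=\{C_1,\dots,C_K\}$ and $Y=\{C'_1,\dots,C'_{K'}\}$ be partitions of $n$ points into non-empty clusters. We represent the pair by the table
$$p_{xy}=|C_x\cap C'_y|/n,$$
with row sums $p_x$ and column sums $p'_y$. The smallest and largest row sums are $p_{min}$ and $p_{max}$, and the largest column sum is $p'_{max}$. All proofs apply unchanged to the joint distribution of two finite-valued random variables.

A *matching* is a set of cells with at most one in each row and each column. Its *error* is the mass outside these cells.

**Definition 1** The distance $d_{ME}$ is the least error of a matching. The other two distances are given by
$$d^2_{\chi^2}=\frac{K+K'}{2}-\chi^2,\qquad\text{where}\quad \chi^2=\sum_{x,y}\frac{p_{xy}^2}{p_xp'_y},$$
$$d_H=\sum_xp_x^2+\sum_y{p'_y}^2-2\sum_{x,y}p_{xy}^2 .$$

This normalization of $d_H$ is that of Meilă's equation (5.1), on which her proofs of M26–M28 rest. Her Definition 7 gives half this value.

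From Sect. 4 on, we also use the mass of the symmetric difference of $C_x$ and $C'_y$,
$$\Delta_{xy}=p_x+p'_y-2p_{xy}.$$
If $K=K'$ and $\pi$ is a permutation, then
$$\sum_x\Delta_{x\pi(x)}=2\Big(1-\sum_xp_{x\pi(x)}\Big),\tag{2.1}$$
which is twice the error of $\pi$. For all $K,K'$, expanding the product gives
$$d_H=\sum_{x,y}p_{xy}\Delta_{xy}.\tag{2.2}$$

## 3 Small $d_{\chi^2}$ forces small $d_{ME}$

**Theorem 2** *If $K=K'$ and $d^2_{\chi^2}<1$, then $d_{ME}\le p_{max}\,d^2_{\chi^2}$.*

*Proof* In each column $y$, select one cell that maximizes $p_{xy}/p_x$. Let $s_x\in[0,1]$ be the fraction of the mass of row $x$ that lies in selected cells. The weights $p_{xy}/p'_y$ sum to 1 in each column, so
$$\chi^2=\sum_y\sum_x\frac{p_{xy}}{p'_y}\cdot\frac{p_{xy}}{p_x}\;\le\;\sum_y\max_x\frac{p_{xy}}{p_x}\;=\;\sum_xs_x.\tag{3.1}$$
Since $\chi^2>K-1$, no $s_x$ is zero. Thus the $K$ selected cells meet all $K$ rows, and they form a matching. Its error is
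$$\sum_xp_x(1-s_x)\;\le\;p_{max}\sum_x(1-s_x)\;\le\;p_{max}(K-\chi^2).\qquad\square$$

Meilă's statement follows at once.

**Corollary 3** (M9) *Let $K=K'$, $\varepsilon\le p_{min}$ and $d^2_{\chi^2}\le\varepsilon/p_{max}$. Then $d_{ME}\le\varepsilon$, except possibly when $K\ge3$ and $\varepsilon=p_{min}=p_{max}$.*

*Proof* If $\varepsilon<p_{max}$, apply Theorem 2. Otherwise $\varepsilon=p_{min}=p_{max}=1/K$, and for $K\le2$ we always have $d_{ME}\le\frac12\le\varepsilon$. $\square$

The published statement does not list this exception, but it is false without it.

**Example 4** Let $X$ have $K\ge3$ clusters of two points each. Form $Y$ by merging the first two clusters and splitting the third. The table is diagonal apart from the block
$$\frac1{2K}\begin{pmatrix}2&0&0\\2&0&0\\0&1&1\end{pmatrix}.$$
This block contributes 2 to $\chi^2$, so $d^2_{\chi^2}=1$. The hypotheses of M9 hold with $\varepsilon=1/K$, yet $d_{ME}=\frac3{2K}$.

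Theorem 2 therefore covers M9 for all parameter values at which M9 is true. For unbalanced $X$, it extends the range from $d^2_{\chi^2}\le p_{min}/p_{max}$ to $d^2_{\chi^2}<1$. Example 4 shows that the threshold 1 cannot be raised.

*Unequal numbers of clusters.* M17 asserts the same conclusion for any $K'$, assuming $\varepsilon\le p_{min}$ and $\chi^2\ge K-\varepsilon/p_{max}$. For $K'<K$ our proof still applies. By (3.1), the $K'\le K-1$ selected cells meet at least $K-1$ rows, so they form a matching, and its error is at most $\varepsilon$. For $K'>K$ the assertion fails, because a proper refinement of $X$ has $\chi^2=K$ and $d_{ME}>0$.

## 4 Small $d_{ME}$ forces small $d_{\chi^2}$

The converse bound completes the local equivalence of these two distances.

**Theorem 5** (M19) *If $K=K'$, then $d^2_{\chi^2}\le 2d_{ME}/p_{min}$.*

*Proof* Relabel so that the diagonal is an optimal matching. Drop the off-diagonal terms of $\chi^2$, and use $p_{xx}^2/p'_x\ge2p_{xx}-p'_x$ followed by (2.1):
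$$d^2_{\chi^2}\le\sum_x\Big(1-\frac{p_{xx}^2}{p_xp'_x}\Big)\le\sum_x\frac{\Delta_{xx}}{p_x}\le\frac{2d_{ME}}{p_{min}}.\qquad\square$$

## 5 Small $d_{ME}$ forces small $d_H$

**Theorem 6** *For all $K,K'$,*
$$d_H\le2(p_{max}+p'_{max})\,d_{ME}\qquad\text{and}\qquad d_H\le4p_{max}\,d_{ME}+d_{ME}^2 .$$

*Proof* Pad the table with zeros to make it square, and put an optimal matching on the diagonal. Set $r_x=p_x-p_{xx}$ and $c_x=p'_x-p_{xx}$, so that $\sum_xr_x=\sum_xc_x=d_{ME}$. Dropping the off-diagonal squares in Definition 1 gives
$$d_H\le\sum_xr_x(p_x+p_{xx})+\sum_xc_x(p'_x+p_{xx}).$$
Here $p_x+p_{xx}\le2p_{max}$. The factor $p'_x+p_{xx}=2p_{xx}+c_x$ is at most $2p'_{max}$, and also at most $2p_{max}+d_{ME}$. $\square$

M26 states that $d_H\le4p_{max}d_{ME}$. The first inequality proves this if $p_{max}$ is read as the largest cluster mass in either clustering. If it refers to $X$ alone, a correction term is necessary.

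**Example 7** Let $X$ have $K$ equal clusters. Form $Y$ by moving mass $\delta\in(0,1/K)$ from each of $C_2,\dots,C_K$ into $C_1$. The diagonal contains the largest entry of every column, so $d_{ME}=(K-1)\delta$. Definition 1 gives
$$d_H=\Big(\frac4K+(K-4)\delta\Big)d_{ME}.$$
For $K\ge5$ this exceeds $4p_{max}d_{ME}$. As $\delta\to1/K$, the ratio $d_H/(p_{max}d_{ME})$ tends to $K$, so no absolute constant can replace 4.

## 6 Small $d_H$ forces small $d_{ME}$

Here we average along rows instead of columns.

**Theorem 8**

1. (M27) *If $K'\le K$, $\varepsilon\le p_{min}$ and $d_H\le2\varepsilon p_{min}$, then $d_{ME}\le\varepsilon$.*
2. *For all $K,K'$, we have $d_{ME}\le d_H/p_{min}$.*

*Proof* For each row $x$, choose a column $g(x)$ that minimizes $\Delta_{xy}$, and call the minimum $\delta_x$. By (2.2),
$$d_H\ge\sum_xp_x\delta_x\ge p_{min}\sum_x\delta_x.\tag{6.1}$$

(1) We have $\sum_x\delta_x\le2\varepsilon$. If $g$ is injective, it is a permutation, and (2.1) gives $d_{ME}\le\varepsilon$.

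Otherwise $g(a)=g(b)$ for some $a\ne b$. The triangle inequality for symmetric differences gives
$$\delta_a+\delta_b\ge p_a+p_b\ge2\varepsilon.$$
Hence $p_a+p_b=2\varepsilon$, and $\delta_x=0$ for all other $x$. These other $K-2$ clusters are therefore also clusters of $Y$, and we match them without error. What remains is a table of mass $2\varepsilon$ with two rows and at most two columns. Two matchings cover it, so one of them has error at most $\varepsilon$.

(2) Match $x$ to $g(x)$ whenever $p_{xg(x)}>p'_{g(x)}/2$. No column is used twice. A matched row contributes $p_x-p_{xg(x)}\le\delta_x$ to the error, and an unmatched row contributes $p_x\le\delta_x$. Now apply (6.1). $\square$

If $X$ is a single cluster and $Y$ halves it, then $d_H=d_{ME}=\frac12$. So part 2 is sharp. Taking $\varepsilon=\frac14$ shows that the condition $K'\le K$, absent from M27, cannot be dropped from part 1.

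## 7 Comparing $d^2_{\chi^2}$ with $d_H$

The published proof of M28 relies on M26. The statement nevertheless holds unchanged.

**Theorem 9** (M28) *Let $K=K'$ and $\varepsilon\le p_{min}$.*

1. *If $d_H\le2\varepsilon p_{min}$, then $d^2_{\chi^2}\le2\varepsilon/p_{min}$.*
2. *If $d^2_{\chi^2}\le\varepsilon/p_{max}$, then $d_H\le4\varepsilon p_{max}$.*

*Proof* Part 1 combines Theorems 8 and 5. For part 2, expanding each sum shows that
$$d^2_{\chi^2}=\sum_{x,y}\frac{p_{xy}}{p_x}\Big(1-\frac{p_{xy}}{p'_y}\Big)=\frac12\sum_{x,y}\frac{p_{xy}\Delta_{xy}}{p_xp'_y}.\tag{7.1}$$
The terms of the first sum are non-negative, and those of column $y$ add up to at least $p'_y/p_{max}-1$. Since $d^2_{\chi^2}\le1$, we get $p'_{max}\le2p_{max}$. Comparing the second sum with (2.2) now gives
$$d_H\le2p_{max}p'_{max}\,d^2_{\chi^2}\le4\varepsilon p_{max}.\qquad\square$$

## 8 Two refinements of the main bound

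The local equivalences are now proved. This section draws two further consequences from (3.1). The first removes the smallness assumption, as Meilă expected would be possible.

**Theorem 10** *If $K=K'$, then $d_{ME}\le\frac32p_{max}\,d^2_{\chi^2}$. Example 4 attains equality for every $K\ge3$.*

*Proof* Select cells as in Theorem 2, and let $k_x$ be the number selected in row $x$. Keeping only a largest selected cell in each row that has one gives a matching. Let $t_x$ be the fraction of row $x$ that it keeps. Then
$$3s_x\le k_x+2t_x.$$
This is immediate for $k_x=0$ and for $k_x\ge3$. For $k_x=1$ it follows from $s_x=t_x\le1$, and for $k_x=2$ from $s_x\le1$ and $s_x\le2t_x$.

Summing over $x$ and using (3.1) gives $3\chi^2\le K+2\sum_xt_x$. Hence
$$d_{ME}\le p_{max}\sum_x(1-t_x)\le\tfrac32p_{max}(K-\chi^2).\qquad\square$$

The second is the non-linear bound that Meilă points out after proving M17, based on her equation (3.4).

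**Theorem 11** *Let $K=K'\ge2$ and $0<\varepsilon\le p_{min}$. If $d_{ME}\ge\varepsilon$, then*
$$d^2_{\chi^2}\ge\varphi:=\min_{a\ne b}\frac{\varepsilon(p_a+p_b)}{p_a(p_b+\varepsilon)}.$$

*Proof* Put $h_y=(1/\varepsilon+1/p_y)^{-1}\le p_y/2$. Then $\varphi=\min_{x\ne y}h_y(1/p_x+1/p_y)\le1$, so we may assume $d^2_{\chi^2}<1$. Put the matching of Theorem 2 on the diagonal. Its entries are positive, and its error is some $e\ge\varepsilon$.

In the first sum of (7.1), write $1-p_{xy}/p'_y=\sum_{z\ne x}p_{zy}/p'_y$ and keep only the terms with $x=y$ or $z=y$:
$$d^2_{\chi^2}\ge\sum_y\frac{p_{yy}}{p'_y}\sum_{x\ne y}p_{xy}\Big(\frac1{p_x}+\frac1{p_y}\Big).$$
This is at least $\varphi$ provided that $p'_y/p_{yy}\le e/h_y$ for every $y$.

Fix $y$ and write $u=p_{yy}$. The off-diagonal masses of row $y$ and column $y$ total at most $e$, so $p'_y/u\le2+(e-p_y)/u$. There are three cases.

- If $e\le p_y$, then $u\le p_y$ gives $p'_y/u\le1+e/p_y\le e/h_y$.
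- If $e>p_y$ and $u\ge h_y$, then $p'_y/u\le2+(e-p_y)/h_y\le e/h_y$.
- If $e>p_y$ and $u<h_y$, the theorem follows directly. The rows other than $y$ have off-diagonal mass $e-p_y+u>u$. With $p_a=\max_{x\ne y}p_x$, (3.1) gives $d^2_{\chi^2}\ge1-u/p_y+u/p_a$. This expression is affine in $u$. It equals 1 at $u=0$ and is at least $h_y(1/p_y+1/p_a)$ at $u=h_y$, so it is at least $\varphi$. $\square$

## 9 Concluding remarks

Both upper bounds on $d_{ME}$ come from the same observation. The quantities $\chi^2$ and $d_H$ are sums of averages over columns or rows, and the best cell in each column or row does at least as well as the average. When the distance is small, these cells cannot collide, so they form the required matching.

For the $\chi^2$ distance, "small" means less than 1, whatever the cluster sizes. Guarantees derived from M9 can therefore replace the requirement $d^2_{\chi^2}\le p_{min}/p_{max}$ by $d^2_{\chi^2}<1$, or drop it altogether at the cost of a factor $3/2$.
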